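# A Compensated Smoothing of the Maximum Function and the Oracle Complexity of Convex Minimax Problems

Claude

*Autonomous unpublished manuscript*

We study the minimisation, over a compact convex set, of the maximum of $m$ convex functions with bounded, Lipschitz gradients. One oracle call returns the $m$ values at a point and one linear combination of the gradients, which is the cost of one gradient of a smoothed maximum. We count calls and not auxiliary arithmetic. By adding a quadratic compensation to the log-sum-exp function, we obtain the error $O(N^{-3/2}\log m)$ after $N$ calls, in every dimension. The classical smoothing bound is $O(N^{-1}\sqrt{\log m})$. On a Euclidean ball of high dimension, and for $m\ge (N+1)^3$, we prove that the optimal error of deterministic methods has the exact order $\min\{N^{-1/2},N^{-3/2}\log m\}$. We also show that, on balls of unrestricted dimension, the optimal error converges as $m\to\infty$ to the bound of the subgradient method, with the same constant, even for randomised methods. Hence no smoothing gives an accelerated guarantee in this model that is independent of $m$.

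Keywords: Maximum function, smooth approximation, minimax problem, semi-infinite optimization, oracle complexity, acceleration.

2020 Mathematics Subject Classification: 90C25, 90C34, 90C47, 90C60, 65K05, 68Q17.

## 1. Introduction

In this paper we study how the number $m$ of functions affects first-order methods for the finite minimax problem

$$g_*=\min_{x\in X}g^{(m)}(x),\qquad g^{(m)}(x)=\max\{g_i(x):1\le i\le m\}. \tag{1}$$

Throughout, $m\ge2$ and $X\subset\mathbb R^n$ is a non-empty compact convex set of diameter at most $R$. Each $g_i$ is convex on $X$, is continuously differentiable near $X$, and satisfies

$$|\nabla g_i(x)|\le M,\qquad |\nabla g_i(x)-\nabla g_i(y)|\le L|x-y|,\qquad x,y\in X, \tag{2}$$

with known constants $M,R>0$ and $L\ge0$. We write $G=(g_1,\dots,g_m)$ and denote its $m\times n$ Jacobian by $\nabla G$.

The usual approach to (1) is to minimise $\Psi(G(x))$, where $\Psi$ is a smooth approximation of $f_m(z)=\max_i z_i$ (see [1, 2, 17]). The standard choice is the log-sum-exp function

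$$H(z)=\mu\log\sum_{i=1}^m\exp(z_i/\mu),\qquad f_m\le H\le f_m+\mu\log m. \tag{3}$$

When (1) is the discretisation of a semi-infinite problem [19], $m$ is the number of mesh points, and the error in (3) grows as the mesh is refined. For this reason Yin and Zhang [23] proposed the upper compensated convex transform of [24],

$$C^u_\lambda(f_m)(z)=\lambda|z|^2-\lambda\operatorname{dist}^2\Big(z,\frac{\Delta_m}{2\lambda}\Big)+\frac1{4\lambda}, \tag{4}$$

where $\Delta_m$ is the probability simplex. Its error is below $1/(4\lambda)$ for every $m$, and it was intended for use with, among others, Nesterov's gradient methods. This leads to two questions. Can any method be accelerated uniformly in $m$? If not, what is the true cost of a large $m$?

The gradient of $\Psi(G(x))$ is $\nabla G(x)^Tp$ with $p=\nabla\Psi(G(x))$. We therefore use the following model. In one **call**, a method chooses a point $x$ and receives $G(x)$. It then chooses $p\in\mathbb R^m$ and receives

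$$\nabla G(x)^Tp=\sum_{i=1}^m p_i\nabla g_i(x). \tag{5}$$

All choices, and the output $\hat x\in X$, are Borel functions of the earlier answers. A randomised method may also use an independent random seed. The error is $g^{(m)}(\hat x)-g_*$. In a design problem a call corresponds to one simulation and one adjoint solve. For affine $g_i$ it consists of two matrix-vector products.

Two bounds for the error after $N$ calls are classical:

$$O\Big(\frac{MR}{\sqrt N}\Big)\qquad\text{and}\qquad O\Big(\frac{MR\sqrt{\log m}}{N}+\frac{LR^2}{N^2}\Big). \tag{6}$$

The first is given by the subgradient method [15]. The second follows from (3) and the fast gradient method [2, 17]; see also [14]. Samakhoana and Grimmer [20] showed that the factor $\sqrt{\log m}$ cannot be removed from this argument by a better choice of $\Psi$, which leaves other algorithms open. The $1/N$ lower bound of [18] for saddle point problems uses a Euclidean operator norm and does not apply under (2).

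More is known for affine functions on a ball, that is, for $\ell_2$-$\ell_1$ matrix games. Kornowski and Shamir [13] proved a lower bound with the exponent $N^{-3/2}$ for deterministic methods. Karmarkar, O'Carroll and Sidford [11, 12] improved on the rate $1/N$ and then reached this exponent, up to factors polylogarithmic in the dimensions and the accuracy. These results do not determine the dependence on $m$. For nonlinear $g_i$, we know of no earlier rate better than $1/N$ in this model that is independent of $n$ and polylogarithmic in $m$. The rate $N^{-2}$ of [16, Section 2.3] requires all $m$ gradients at each step, and the bounds of [6, 7] count evaluations of individual functions.

The paper is organised as follows. In Section 2 we replace $H(z)$ by $H(z-c)$, where the compensation $c_i$ accumulates the squared errors of a linear model of $g_i$. We show that the compensation absorbs the second-order effect of these errors, and that its size is controlled by an estimate for one function at a time.

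In Section 3 we construct a deterministic method which, under (2), satisfies

$$g^{(m)}(\hat x)-g_*\le C\,\frac{MR\log m+LR^2}{N^{3/2}}$$

with an absolute constant $C$ (Theorem 3.1). We then treat strongly convex and semi-infinite problems.

In Section 4 we compare this method with all others in the model. Let $X$ be the unit ball and $M=1$, and let the dimension be unrestricted. For $L\le\log m$ and $m\ge(N+1)^3$, Theorem 4.1 shows that the optimal worst-case error of deterministic methods is, up to absolute constants,

$$\min\Big\{\frac1{\sqrt N},\ \frac{\log m}{N^{3/2}}\Big\}.$$

Theorem 4.2 shows that for fixed $N$ and $L$ the optimal error tends to exactly $1/\sqrt{N+1}$ as $m\to\infty$, also for randomised methods. Thus, among guarantees that do not involve $m$, that of the subgradient method cannot be improved even by a constant factor. This constant was known to be optimal when the oracle returns only the maximum and one subgradient [9]. The proof of Theorem 4.2 is given in the Appendix.

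Several ideas come from earlier work. Acceleration by minimising over small balls is developed in [5], and the damping of momentum in [4]. Learning a model of the matrix is central to [11, 12]. Our update is of Broyden type [3] and is analysed as an online algorithm, as in [10]. Quadratic corrections of exponential weights appear in [8, 22]. The telescoping matrix in the proof of Theorem 4.1 follows [13], and truncated likelihood ratios for matrix-vector queries were used in [21]. The main new steps are to charge the model error to each function separately inside the smoothing, and to hide successive directions in smaller and smaller groups of functions.

We denote by $|\cdot|$ the Euclidean norm, by $\bar B_r(x)$ a closed ball and by $P_Y$ the projection onto a closed convex set $Y$. Squares of vectors in $\mathbb R^m$, and inequalities between them, are taken componentwise, and $\mathbf 1=(1,\dots,1)^T$. Logarithms are natural. The letter $C$ denotes an absolute constant unless a dependence is indicated.

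## 2. The compensated log-sum-exp function

Fix $\mu>0$ in (3). The function $H$ is convex and non-decreasing, and $\nabla H(z)$ is a probability vector with positive entries. For two such vectors put

$$\operatorname{Ent}(p)=-\sum_ip_i\log p_i\in[0,\log m],\qquad \operatorname{KL}(p,q)=\sum_ip_i\log\frac{p_i}{q_i}\ge0.$$

If $q=\nabla H(z)$, then $\mu\log q_i=z_i-H(z)$. Hence, for every such $p$,

$$H(z)=p\cdot z+\mu\operatorname{Ent}(p)+\mu\operatorname{KL}(p,\nabla H(z)). \tag{7}$$

In the first lemma, $\omega$ and $\omega'$ play the role of prediction errors and $\pi$ is their compensation.

**Lemma 2.1.** *Let $z\in\mathbb R^m$ and $p=\nabla H(z)$, and let $q\in\Delta_m$ have positive entries. Suppose that all components of $\omega,\omega'\in\mathbb R^m$ have modulus at most $\mu/32$, and put $\pi=8(\omega^2+\omega'^2)/\mu$. Then*

$$H(z+\omega-\pi)+(p-q)\cdot(\omega-\omega')\le H(z)+p\cdot\omega+\frac\mu2\operatorname{KL}(p,q). \tag{8}$$

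**Proof.** We have $0\le\pi_i\le\mu/64$, so that

$$\frac{(\omega_i-\pi_i)^2}{\mu}\le\frac{2\omega_i^2}{\mu}+\frac{2\pi_i^2}{\mu}\le\frac{\pi_i}4+\frac{\pi_i}{32}\le\frac{\pi_i}2.$$

Since $\exp(s)\le1+s+s^2$ for $|s|\le1$ and $\log(1+s)\le s$, it follows that

$$H(z+\omega-\pi)-H(z)=\mu\log\sum_ip_i\exp\Big(\frac{\omega_i-\pi_i}{\mu}\Big)\le p\cdot\omega-\frac12\,p\cdot\pi. \tag{9}$$

Next let $s=2(\omega-\omega')/\mu$. Then $|s_i|\le1/8$, so $s_i-s_i^2\le\log(1+s_i)$. Jensen's inequality gives

$$p\cdot(s-s^2)-\operatorname{KL}(p,q)\le\sum_ip_i\log\frac{q_i(1+s_i)}{p_i}\le\log(1+q\cdot s)\le q\cdot s.$$

We multiply by $\mu/2$ and use $\mu s^2\le\pi$ to obtain

$$(p-q)\cdot(\omega-\omega')\le\frac\mu2\operatorname{KL}(p,q)+\frac12\,p\cdot\pi.$$

Adding this to (9) proves (8). □

The second lemma bounds the accumulated prediction errors of one function. Neither $m$ nor $n$ enters the estimate.

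**Lemma 2.2.** *Let $g$ be one of the functions $g_i$ and let $r>0$. For $0\le t<T$, suppose that $y_t$, $y_t+d_t$ and $y_t+d_t'$ lie in $X$ and that $|d_t|,|d_t'|\le r$. Starting from $b_0=0$, define*

$$\omega_t=g(y_t+d_t)-g(y_t)-b_t\cdot d_t,\qquad \omega_t'=g(y_t+d'_t)-g(y_t)-b_t\cdot d'_t,$$

$$b_{t+1}=P_{\bar B_M(0)}\Big(b_t+\frac{\omega_td_t+\omega_t'd_t'}{2r^2}\Big). \tag{10}$$

*Then $|\omega_t|,|\omega_t'|\le2Mr$ and*

$$\sum_{t=0}^{T-1}(\omega_t^2+\omega_t'^2)\le4r^2\Big(M^2+2MLrT+4ML\sum_{t=0}^{T-2}|y_{t+1}-y_t|\Big). \tag{11}$$

**Proof.** The first assertion follows from (2) and $|b_t|\le M$. Put $a_t=\nabla g(y_t)$ and write $\omega_t=(a_t-b_t)\cdot d_t+\rho_t$. The Taylor remainder $\rho_t$ is bounded in modulus both by $Lr^2/2$ and by $2Mr$. Hence $\rho_t^2\le MLr^3$, and the same holds for the remainder $\rho_t'$ of $\omega_t'$.

Since $a_t\in\bar B_M(0)$, the projection in (10) does not increase the distance to $a_t$. Therefore

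$$\begin{aligned}|a_t-b_{t+1}|^2&\le|a_t-b_t|^2-\frac{\omega_t(\omega_t-\rho_t)+\omega_t'(\omega_t'-\rho_t')}{r^2}+\frac{\omega_t^2+\omega_t'^2}{2r^2}\\&\le|a_t-b_t|^2-\frac{\omega_t^2+\omega_t'^2}{4r^2}+2MLr,\end{aligned}$$

where we used $\omega\rho\le\omega^2/4+\rho^2$. For $t\le T-2$ we also have

$$|a_{t+1}-b_{t+1}|^2-|a_t-b_{t+1}|^2=(a_{t+1}-a_t)\cdot(a_{t+1}+a_t-2b_{t+1})\le4ML|y_{t+1}-y_t|.$$

Summing these inequalities and using $|a_0-b_0|\le M$ gives (11). □

## 3. A fast method for the maximum of smooth functions

In this section we put $Q=MR\log m+LR^2$.

**Theorem 3.1.** *Let $X$ be compact and convex with diameter at most $R$, and let $g_1,\dots,g_m$ be convex and satisfy (2). For every $N\ge1$, the deterministic method described below makes at most $N$ calls and returns $\hat x\in X$ with*

$$g^{(m)}(\hat x)-g_*\le C\,\frac{MR\log m+LR^2}{N^{3/2}}. \tag{12}$$

*All calls are made at points of $X$, with weights in $\Delta_m$.*

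The method runs in stages, each of which halves a bound for the error. A stage has a starting point $x_0\in X$ and a parameter $0<\varepsilon\le Q$. We set

$$\mu=\frac{\varepsilon}{\log m},\quad\theta=\Big(\frac{\varepsilon}{64Q}\Big)^{2/3},\quad\delta=\sqrt\theta\,R,\quad r=\theta\delta,\quad\eta=\frac{\theta R^2}{2\varepsilon},\quad T=\Big\lceil\frac7\theta\Big\rceil.$$

Since $r=\varepsilon R/(64Q)$, these parameters satisfy

$$\theta\le\frac1{16},\quad\theta T\le8,\quad r\le\theta R,\quad Mr\le\frac\mu{64},\quad LRr\le\frac\varepsilon{64},\quad Lr^2\le\theta\varepsilon. \tag{13}$$

The state consists of two points $x,v\in X$, a compensation vector $c\in\mathbb R^m$ and an $m\times n$ matrix $B$, which is a model of the Jacobian. Initially $x=v=x_0$, $c=0$ and $B=0$. One iteration produces the next state $(x^+,v^+,c^+,B^+)$ as follows.

1. Put $y=(1-\theta)x+\theta v$ and $q=\nabla H(G(x)-c)$. Write $J=\nabla G(y)$, and obtain $G(y)$ and $J^Tq$.

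2. Let $w$ minimise over $Y=X\cap\bar B_\delta(v)$ the known convex function
$$u\mapsto H\big(G(y)-c+\theta B(u-v)\big)+\theta\,(J^Tq-B^Tq)\cdot u.$$
Put $p=\nabla H\big(G(y)-c+\theta B(w-v)\big)$ and obtain $J^Tp$.

3. Let $\gamma$ be the largest number in $(0,1]$ for which $v^+=P_X(v-\gamma\eta J^Tp)$ belongs to $Y$.

4. Put $d=\theta(w-v)$ and $d'=\theta(v^+-v)$, and compute
$$\omega=G(y+d)-G(y)-Bd,\qquad\omega'=G(y+d')-G(y)-Bd'.$$

5. Put $x^+=(1-\gamma)x+\gamma(y+d)$ and $c^+=c+8(\omega^2+\omega'^2)/\mu$. Obtain $B^+$ by applying (10) to each row of $B$, with the corresponding components of $\omega$ and $\omega'$.

The points $y+d=(1-\theta)x+\theta w$ and $y+d'=(1-\theta)x+\theta v^+$ lie in $X$, and $|d|,|d'|\le r$. By the continuity of $P_X$, Step 3 is well defined and

$$\gamma=1\qquad\text{or}\qquad|v^+-v|=\delta. \tag{14}$$

An iteration uses five calls: two at $y$, and one at each of $x$, $y+d$ and $y+d'$. The stage performs $T$ iterations and returns that one of $x_0,\dots,x_T$ at which $g^{(m)}$ is smallest.

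Fix a minimiser $x_*$ of (1), and associate with each state the numbers

$$F=H(G(x)-c)-g_*,\qquad\Phi=F+\frac\varepsilon{R^2}|v-x_*|^2.$$

The proof of Theorem 3.1 rests on two lemmas.

**Lemma 3.2.** *Every iteration satisfies*

$$\Phi^+\le\Phi-\gamma\theta(F-2\varepsilon)-\frac\varepsilon{R^2}|v^+-v|^2. \tag{15}$$

**Proof.** Let $z=G(y)-c+Bd$, so that $p=\nabla H(z)$ and $z+\omega=G(y+d)-c$. By Lemma 2.2 and (13), the components of $\omega$ and $\omega'$ have modulus at most $\mu/32$. Thus Lemma 2.1 and (7) give

$$H(G(y+d)-c^+)\le p\cdot(G(y+d)-c)-(p-q)\cdot(\omega-\omega')+\mu\operatorname{Ent}(p)+\frac\mu2\operatorname{KL}(p,q). \tag{16}$$

Since $v^+\in Y$, the optimality condition for $w$ yields

$$\big(J^Tq+B^T(p-q)\big)\cdot(d-d')\le0. \tag{17}$$

Let $\ell(u)=G(y)+J(u-y)$. By convexity and (2),

$$\ell(u)\le G(u)\le\ell(u)+\frac L2|u-y|^2\,\mathbf 1,\qquad u\in X. \tag{18}$$

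We have $G(y+d)-G(y+d')=B(d-d')+\omega-\omega'$. Using (18) and then (17), we find

$$\begin{aligned}&p\cdot\big(G(y+d)-G(y+d')\big)-(p-q)\cdot(\omega-\omega')\\&\qquad=(p-q)\cdot B(d-d')+q\cdot\big(G(y+d)-G(y+d')\big)\\&\qquad\le(p-q)\cdot B(d-d')+q\cdot J(d-d')+\frac{Lr^2}2\le\frac{Lr^2}2.\end{aligned} \tag{19}$$

Moreover $\ell(y+d')=(1-\theta)\ell(x)+\theta\ell(v^+)$ and $p\cdot\ell(x_*)\le g_*$. So (18) also gives

$$p\cdot G(y+d')\le(1-\theta)\,p\cdot G(x)+\theta\big(g_*+J^Tp\cdot(v^+-x_*)\big)+\frac{Lr^2}2. \tag{20}$$

We insert (19) and (20) into (16). Since $c\ge0$, $\mu\operatorname{Ent}(p)\le\varepsilon$, $Lr^2\le\theta\varepsilon$ and $1/2\le1-\theta$, we obtain

$$\begin{aligned}H(G(y+d)-c^+)\le{}&(1-\theta)\big[p\cdot(G(x)-c)+\mu\operatorname{Ent}(p)+\mu\operatorname{KL}(p,q)\big]\\&+\theta\big(g_*+2\varepsilon+J^Tp\cdot(v^+-x_*)\big).\end{aligned}$$

By (7) and the choice of $q$, the square bracket equals $H(G(x)-c)$. The function $u\mapsto H(G(u)-c^+)$ is convex, and its value at $x$ is at most $H(G(x)-c)$ because $c^+\ge c$. The definition of $x^+$ therefore implies

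$$F^+\le F-\gamma\theta(F-2\varepsilon)+\gamma\theta\,J^Tp\cdot(v^+-x_*). \tag{21}$$

Finally, the variational inequality for the projection in Step 3 gives

$$2\gamma\eta\,J^Tp\cdot(v^+-x_*)\le2(v-v^+)\cdot(v^+-x_*)=|v-x_*|^2-|v^+-x_*|^2-|v^+-v|^2.$$

Since $\theta/(2\eta)=\varepsilon/R^2$, this and (21) prove (15). □

**Lemma 3.3.** *If $g^{(m)}(x_0)-g_*\le8\varepsilon$, then the stage returns a point with error at most $4\varepsilon$. It makes at most $656\,(Q/\varepsilon)^{2/3}$ calls.*

**Proof.** The number of calls is at most $5T+1\le41/\theta=656\,(Q/\varepsilon)^{2/3}$.

We first bound the compensation. Since $x^+-x=\gamma\theta(w-x)$, two consecutive points $y$ are at distance at most $\theta R+\theta\delta\le2\theta R$. Lemma 2.2, (13) and $\mu\le2\varepsilon$ show that, throughout the stage and for every $i$,

$$c_i\le\frac{32r^2}\mu\big(M^2+10MLR\,\theta T\big)\le32\,\frac{Mr}\mu\,(Mr+80LRr)\le\frac{\mu+80\varepsilon}{128}\le\varepsilon.$$

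Consequently $F\ge g^{(m)}(x)-g_*-\varepsilon$ in every state.

Suppose that all of $x_0,\dots,x_T$ have error greater than $4\varepsilon$. Then $\Phi\ge F>3\varepsilon$ in every state. By (14), (15) and $\delta^2=\theta R^2$, each iteration lowers $\Phi$ by at least $\theta\varepsilon$. Initially $F\le9\varepsilon$ by (3), so $\Phi\le10\varepsilon$. After $T\ge7/\theta$ iterations we would have $\Phi\le3\varepsilon$, a contradiction. □

**Proof of Theorem 3.1.** Run the stages with $\varepsilon_j=2^{-j}Q$ for $j=0,1,\dots$, starting each from the output of the previous one. The first may start at any point of $X$, since every point has error at most $MR\le8\varepsilon_0$. By Lemma 3.3, the error after $s$ stages is at most $8\varepsilon_s$.

Stop before the first stage that does not fit into the budget, and let $s\ge0$ be its index. Then

$$N<656\sum_{j=0}^s2^{2j/3}\le1800\cdot2^{2s/3}.$$

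Hence the error is at most $8Q\,2^{-s}\le8\cdot1800^{3/2}\,Q\,N^{-3/2}$. □

**Remark 3.4.** We have not optimised the constants. After $t$ iterations the rows of $B$ lie in the span of $2t$ vectors, so $B$ can be stored in factored form. Step 2 makes no calls, but it needs more arithmetic than a gradient step. Theorem 3.1 is therefore a statement about evaluations of $G$ and of (5), and not about total running time.

**Corollary 3.5.** *Suppose in addition that every $g_i$ is strongly convex on $X$ with modulus $\kappa$, where $0<\kappa\le L$. Then an error of at most $\varepsilon_*\in(0,MR]$ is reached within*

$$C\Big[\Big(\frac{M^2\log^2m}{\kappa\,\varepsilon_*}\Big)^{1/3}+\Big(\frac L\kappa\Big)^{2/3}\log\frac{2MR}{\varepsilon_*}\Big]$$

*calls.*

**Proof.** If $x_0$ has error at most $8\varepsilon$, then $|x_0-x_*|\le4\sqrt{\varepsilon/\kappa}$. We may thus run the stage on the intersection of $X$ with the ball of this radius about $x_0$, with $8\sqrt{\varepsilon/\kappa}$ in place of $R$. Then $Q/\varepsilon=8M\log m/\sqrt{\kappa\varepsilon}+64L/\kappa\ge1$. Apply Lemma 3.3 with $\varepsilon=2^{-j}MR/8$, $j=0,1,\dots$, until $4\varepsilon\le\varepsilon_*$, and add up the costs. □

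For a semi-infinite problem $\min_{x\in X}\max_{t\in K}g(x,t)$, a call returns the function $g(x,\cdot)$ and then $\int_K\nabla_xg(x,t)\,dp(t)$ for a chosen finite signed measure $p$.

**Corollary 3.6.** *Let $K=[0,1]^k$. Suppose that every $g(\cdot,t)$ is convex and satisfies (2), and that $|g(x,s)-g(x,t)|\le\Lambda\max_j|s_j-t_j|$. Then $N\ge2$ calls suffice for the error*

$$C\,\frac{kMR\log N+LR^2+\Lambda}{N^{3/2}}.$$

**Proof.** Apply Theorem 3.1 on a uniform grid with $\lceil N^{3/2}\rceil$ points in each direction. Then $\log m\le2k\log N$, and passing to the grid changes the maximum by at most $\Lambda N^{-3/2}$. □

## 4. Comparisons with other first-order methods

In this section $X=\bar B_1(0)\subset\mathbb R^n$ and $M=1$. Other balls and other values of $M$ follow by scaling. For each $n$, consider the infimum, over deterministic methods with $N$ calls, of the worst-case error over all convex $g_1,\dots,g_m$ satisfying (2). Let $\mathcal E(m,N,L)$ be the supremum of this quantity over $n$. Define $\mathcal E^{\rm ran}(m,N,L)$ in the same way, using randomised methods and expected errors. Both quantities are non-decreasing in $m$, since functions may be repeated.

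We recall the subgradient bound. Put $x_1=0$ and $x_{t+1}=P_X(x_t-\alpha h_t)$, where $h_t$ is the gradient of a function $g_i$ that is largest at $x_t$. Expanding $|x_t-\alpha h_t-x_*|^2$ and summing gives

$$2\alpha\sum_{t=1}^{N+1}\big(g^{(m)}(x_t)-g_*\big)\le1+(N+1)\alpha^2.$$

The average of $x_1,\dots,x_{N+1}$ is computed with $N$ calls. Taking $\alpha=(N+1)^{-1/2}$, we obtain

$$\mathcal E^{\rm ran}(m,N,L)\le\mathcal E(m,N,L)\le\frac1{\sqrt{N+1}}. \tag{22}$$

Both lower bounds below use only linear functions $g_i(x)=a_i\cdot x$ with $|a_i|\le1$. They allow calls at arbitrary points of $\mathbb R^n$ and with arbitrary real weights.

**Theorem 4.1.** *Let $N\ge1$, $m\ge(N+1)^3$ and $0\le L\le\log m$. Then*

$$\frac18\min\Big\{\frac1{\sqrt N},\frac{\log m}{N^{3/2}}\Big\}\le\mathcal E(m,N,L)\le C\min\Big\{\frac1{\sqrt N},\frac{\log m}{N^{3/2}}\Big\}. \tag{23}$$

*The lower bound holds in every dimension $n\ge2N+2$.*

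**Proof.** The upper bound follows from (22) and Theorem 3.1 with $R=2$.

For the lower bound, fix a deterministic method. Denote its choices in call $t$ by $x_t$ and $p_t$, and its output by $x_{N+1}$. Put

$$k=\frac{3N}{\log m},\qquad\beta=\frac1{\sqrt2\,(k+1)}.$$

While the method runs, we construct $G(x)=Ax$ in the form

$$A=\beta\sum_{j=1}^{N+1}(z_{j-1}-z_j)u_j^T,\qquad z_0=\mathbf 1,\quad z_{N+1}=0. \tag{24}$$

Here $u_1,\dots,u_{N+1}\in\mathbb R^n$ are orthonormal, $z_j\in\mathbb R^m$, and

$$u_j\perp x_1,\dots,x_j\quad(j\le N+1),\qquad z_j\perp p_1,\dots,p_j\quad(j\le N). \tag{25}$$

Under (25), the answers in call $t$ are

$$Ax_t=\beta\sum_{j<t}(u_j\cdot x_t)(z_{j-1}-z_j),\qquad A^Tp_t=\beta\sum_{j\le t}\big((z_{j-1}-z_j)\cdot p_t\big)u_j.$$

We may therefore choose $u_t$ once $x_t$ is known, and $z_t$ once $p_t$ is known, without affecting any earlier answer. A suitable $u_t$ exists because $n\ge2N+2$.

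To choose $z_t$, we maintain sets $U_0=\{1,\dots,m\}\supset U_1\supset\cdots$. Let $z_t$ be an extreme point of the polytope

$$\big\{z\in[-k,1]^m:\ z(i)=0\text{ for }i\notin U_{t-1},\quad z\perp\mathbf 1,p_1,\dots,p_t\big\},$$

which contains $0$, and put $U_t=\{i:z_t(i)=1\}$.

At most $t+1$ coordinates of $z_t$ in $U_{t-1}$ lie strictly between $-k$ and $1$. Otherwise some non-zero vector supported on these coordinates would be orthogonal to $\mathbf 1,p_1,\dots,p_t$, and $z_t$ would not be extreme. If exactly $s$ coordinates equal $-k$, then $0=z_t\cdot\mathbf 1\le|U_{t-1}|-s-ks$. It follows that

$$|U_t|\ge\frac k{k+1}|U_{t-1}|-(t+1).$$

Since $k/(k+1)\ge\exp(-1/k)$ and $m^{2/3}\ge(N+1)^2$, we obtain

$$|U_N|\ge m\exp(-N/k)-\frac{N(N+3)}2=m^{2/3}-\frac{N(N+3)}2>0.$$

We now examine the rows $a_i$ of $A$. If $i\in U_N$, then $a_i=\beta u_{N+1}$. If $i\in U_{t-1}\setminus U_t$, then $z_j(i)=1$ for $j<t$ and $z_j(i)=0$ for $j>t$, so that

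$$a_i=\beta\big((1-z_t(i))u_t+z_t(i)u_{t+1}\big).$$

In both cases $|a_i|\le\sqrt2\,(k+1)\beta=1$, so the problem is admissible.

Since $U_N\ne\emptyset$ and $u_{N+1}\perp x_{N+1}$, we have $g^{(m)}(x_{N+1})\ge0$. On the other hand, the unit vector $\bar x=-(N+1)^{-1/2}\sum_ju_j$ satisfies $A\bar x=-\beta(N+1)^{-1/2}\mathbf 1$ by (24). The error is therefore at least

$$\frac1{\sqrt{2(N+1)}\,(1+3N/\log m)}\ge\frac1{8\sqrt N}\min\Big\{1,\frac{\log m}N\Big\}.\qquad\square$$

For $m\to\infty$ we can identify the constant and allow randomisation.

**Theorem 4.2.** *For every $N\ge1$ and $L\ge0$,*

$$\lim_{m\to\infty}\mathcal E^{\rm ran}(m,N,L)=\lim_{m\to\infty}\mathcal E(m,N,L)=\frac1{\sqrt{N+1}}. \tag{26}$$

The proof uses the next lemma. It says that a few products do not detect one shifted row of a Gaussian matrix, unless the right-hand vectors are correlated with the shift. Both proofs are in the Appendix. We write $d_{\rm TV}$ for the total variation distance and $e_i$ for the standard basis vectors, and we call the list of all queries and answers the *transcript*.

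**Lemma 4.3.** *Let $K>0$, let $k$ be a positive integer, and let $w\in\mathbb R^n$ satisfy $|w|^2\le D$, where $1\le D\le k$. A deterministic procedure adaptively multiplies an unknown $k\times n$ matrix by at most $N$ vectors from the right and at most $N$ vectors from the left. Suppose that the span $V$ of its right-hand vectors always satisfies $|P_Vw|\le K$.*

*Let $\Xi$ have independent standard normal entries. Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the transcript for the matrices $\Xi$ and $\Xi+e_iw^T$ respectively. Then*

$$d_{\rm TV}\Big(\mathbb P_0,\ \frac1k\sum_{i=1}^k\mathbb P_i\Big)\le C(K,N)\Big(\frac Dk\Big)^{1/6}. \tag{27}$$

Theorem 4.2 shows that some quantitative restriction on the dependence on $t$ is needed in Corollary 3.6.

**Corollary 4.4.** *Consider the semi-infinite problems $\min_{|x|\le1}\max_{t\in[0,1]}a(t)\cdot x$, where $a:[0,1]\to\bar B_1(0)\subset\mathbb R^n$ is $C^\infty$, with no restriction on $n$ or on the size of its derivatives. The optimal worst-case error after $N$ calls is exactly $1/\sqrt{N+1}$, for deterministic and for randomised methods.*

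**Proof.** The subgradient method gives the upper bound. Given $a_1,\dots,a_m$, put $a(t)=\sum_i\chi_i(t)a_i$, where $(\chi_i)$ is a smooth non-negative partition of unity in which every $\chi_i$ attains the value $1$. The finite and semi-infinite objectives coincide. A call with the measure $p$ is simulated by a call with the weights $\int\chi_i\,dp$. The lower bound now follows from Theorem 4.2. □

**Remark 4.5.** The term $\sqrt{\log m}/N$ in the log-sum-exp bound (6) is the geometric mean of the two terms in (23). In the range of Theorem 4.1 it is therefore of optimal order only when $N$ and $\log m$ are comparable.

For the transform (4), the dependence on $m$ disappears from the approximation error but returns in the curvature. For example, let $n=1$, and let half of the functions equal $x$ and half equal $-x$. By [23, formula (31)], the second derivative of $C^u_\lambda(f_m)(G(x))$ at $0$ is $2\lambda m$.

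Theorem 4.2 shows that no other smoothing avoids a dependence on $m$. Any algorithm that evaluates $\Psi(G(x))$ and its gradient is a method in our sense, even if $\Psi$ is changed at every step. For linear data, a Hessian-vector product $A^T\nabla^2\Psi\,Au$ is also one call, so matrix-free Newton methods are covered. Access to a full Jacobian or Hessian at unit cost lies outside the model.

We have not determined the sharp order for $m<(N+1)^3$, for $L$ much larger than $\log m$, or for randomised methods at a given finite $m$.

## Appendix

**Proof of Lemma 4.3.** We equip matrices with the Frobenius inner product. Let $W$ be the span of the left-hand vectors. The procedure observes the orthogonal projection $\Pi$ of the unknown matrix, where

$$\Pi Y=Y-P_{W^\perp}YP_{V^\perp}.$$

Split the products into scalar measurements and orthonormalise these in their order of occurrence, omitting dependent ones. Each new unit functional $E$ is determined by the past. For a fixed matrix $Y$, the conditional law of $\langle E,\Xi+Y\rangle$ given the past is normal, with mean $\langle E,Y\rangle$ and variance $1$. Hence the law of the transcript for $\Xi+Y$ has the density

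$$\Lambda_Y=\exp\Big(\langle\Pi\Xi,Y\rangle-\frac12|\Pi Y|^2\Big)$$

with respect to $\mathbb P_0$. In particular,

$$\mathbb E_0\Lambda_Y=1,\qquad\Lambda_Y\Lambda_{Y'}=\Lambda_{Y+Y'}\exp\langle\Pi Y,Y'\rangle. \tag{28}$$

For $Y_i=e_iw^T$ we have

$$\langle\Pi Y_i,Y_j\rangle=\delta_{ij}|P_Vw|^2+(P_We_i\cdot P_We_j)\,|P_{V^\perp}w|^2. \tag{29}$$

Put $\tau=(D/k)^{1/3}\le1$, and define

$$\Omega_i=\{|P_We_i|^2\le\tau/D\},\qquad Z=\frac1k\sum_{i=1}^k\Lambda_{Y_i}1_{\Omega_i}.$$

On $\Omega_i\cap\Omega_j$, the quantity (29) is at most $\delta_{ij}K^2+\tau$. By (28) and $1/k\le\tau$,

$$\mathbb E_0Z^2\le\exp(\tau)\Big(1+\frac{\exp(K^2)}k\Big)\le1+C(K)\,\tau. \tag{30}$$

Next we bound $\mathbb E_0Z=k^{-1}\sum_i\mathbb P_i(\Omega_i)$ from below. Fix $i$, and stop the procedure just before the first left product that would make $|P_We_i|^2>\tau/D$. The event $\Omega_i^c$ is determined by the stopped transcript. By (28) and (29), applied to the stopped procedure, its density has second moment at most $\exp(K^2+1)$. The Cauchy-Schwarz inequality gives

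$$\mathbb P_i(\Omega_i^c)\le C(K)\,\mathbb P_0(\Omega_i^c)^{1/2}.$$

Since $\sum_i|P_We_i|^2=\dim W\le N$, we have $k^{-1}\sum_i\mathbb P_0(\Omega_i^c)\le ND/(\tau k)=N\tau^2$. By concavity of the square root,

$$1-\mathbb E_0Z\le C(K)\sqrt N\,\tau. \tag{31}$$

Together, (30) and (31) give $\mathbb E_0(Z-1)^2\le C(K,N)\,\tau$. The density of $k^{-1}\sum_i\mathbb P_i$ is at least $Z$. Thus the distance in (27) is at most $\mathbb E_0(1-Z)_+\le C(K,N)\sqrt\tau$. □

**Proof of Theorem 4.2.** By (22) and monotonicity in $m$, it suffices to show that $\sup_m\mathcal E^{\rm ran}(m,N,L)\ge(N+1)^{-1/2}$. We construct a random problem on which every deterministic method has almost this error. Fix $N$ and $\sigma\in(0,1)$, and let $n\to\infty$. All limits below are uniform over deterministic methods.

Put $m_j=n^{8^{N+1-j}}$ for $1\le j\le N+1$, and $m=m_1$. Thus $m_j=m_{j+1}^8$ and $m_{N+1}=n$. Choose independently

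- standard Gaussian vectors $\zeta_1,\dots,\zeta_{N+1}\in\mathbb R^n$;
- an $m\times n$ standard Gaussian matrix $\Xi$, with rows $\xi_i$;
- a uniformly random chain $\{1,\dots,m\}=S_1\supset\dots\supset S_{N+1}$ with $|S_j|=m_j$.

With $\nu=(1+2\sigma)^{-1}n^{-1/2}$, define

$$A_1=\nu\,(\sigma\Xi+\mathbf 1\zeta_1^T),\qquad A_{j+1}=A_j+\nu\,\mathbf 1_{S_{j+1}}(\zeta_{j+1}-\zeta_j)^T.$$

The matrix $A_j$ is independent of $\zeta_{j+1},\dots,\zeta_{N+1}$. Our problem is $G(x)=A_{N+1}x$. Its $i$-th row is $\nu(\zeta_j+\sigma\xi_i)$, where $j$ is the largest index with $i\in S_j$.

Fix a deterministic method. Let $\mathcal T_t(A)$ be the transcript of its first $t$ calls on the matrix $A$, and write $\zeta=(\zeta_1,\dots,\zeta_{N+1})$. We claim that

$$d_{\rm TV}\Big(\operatorname{Law}\big(\zeta,\mathcal T_j(A_j)\big),\ \operatorname{Law}\big(\zeta,\mathcal T_j(A_{j+1})\big)\Big)\to0,\qquad1\le j\le N. \tag{32}$$

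We prove (32) by induction on $j$. Let $w=(\zeta_{j+1}-\zeta_j)/\sigma$. Let $V_j$ be the span of the first $j$ query points, which is determined by $\mathcal T_{j-1}$. If $j=1$, then $V_j$ is deterministic. If $j\ge2$ and the method runs on $A_{j-1}$, then $V_j$ is independent of $w$. In either case $\mathbb E|P_{V_j}w|^2\le2N/\sigma^2$. By Markov's inequality and, for $j\ge2$, the induction hypothesis, the run on $A_j$ satisfies

$$\mathbb P\big(|P_{V_j}w|>K\big)\le\frac{2N}{\sigma^2K^2}+o(1) \tag{33}$$

for every fixed $K>0$.

Given $\zeta$, stop the method after $j$ calls, or earlier, just before a query point that would make the projection of $w$ onto the span of the query points longer than $K$. We compare the stopped transcripts on $A_j$ and $A_{j+1}$. With probability tending to $1$ we have $|w|^2\le D:=3n/\sigma^2$, and we consider only such $\zeta$.

Pass from $A_j$ to $A_{j+1}$ by shifting the rows of $S_{j+1}$ one at a time, in random order. For one such shift, condition on $\zeta$, on $S_1,\dots,S_j$ and on the indices already shifted. Condition also on all rows of $\Xi$ except the $k\ge m_j/2$ rows in $S_j$ that have not been shifted. Call this remaining block $\Xi'$.

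Up to a known affine change, the two matrices to be compared are then $\Xi'$ and $\Xi'+e_Iw^T$, with $I$ uniformly distributed. Each call is simulated by one right and one left product with this block, so Lemma 4.3 applies. Summing over the $m_{j+1}$ shifts, the distance between the laws of the stopped transcripts is at most

$$C(K,N,\sigma)\,m_{j+1}\Big(\frac n{m_j}\Big)^{1/6}\le C(K,N,\sigma)\,m_{j+1}^{-1/6}\to0.$$

We can therefore couple the two runs, with the same $\zeta$, so that the stopped transcripts agree with probability $1-o(1)$. If they agree and no early stop occurs, then the transcripts of all $j$ calls agree. By (33), the distance in (32) is at most $2N/(\sigma K)^2+o(1)$. Since $K$ is arbitrary, (32) follows.

We now estimate the error. When the method runs on $A_N$, its output $\hat x\in\bar B_1(0)$ is independent of $\zeta_{N+1}$, so $\nu\,\zeta_{N+1}\cdot\hat x\to0$ in probability. By (32) with $j=N$, the same is true on $A_{N+1}$. The average of the rows of $A_{N+1}$ over $S_{N+1}$ is $\nu(\zeta_{N+1}+\sigma\bar\xi)$, where $\mathbb E|\bar\xi|^2=n/m_{N+1}=1$. Hence

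$$g^{(m)}(\hat x)\ge\nu\,\zeta_{N+1}\cdot\hat x-\nu\sigma|\bar\xi|, \tag{34}$$

and the right-hand side tends to $0$ in probability.

On the other hand, let $\bar x=-\sum_j\zeta_j/|\sum_j\zeta_j|$. By the law of large numbers, $n^{-1/2}\zeta_j\cdot\bar x\to-(N+1)^{-1/2}$ in probability for each $j$. The numbers $\xi_i\cdot\bar x$ are standard normal, and $m$ is a fixed power of $n$. A union bound thus gives $n^{-1/2}\max_i|\xi_i\cdot\bar x|\to0$ in probability. Therefore

$$g_*\le g^{(m)}(\bar x)\to-\frac1{(1+2\sigma)\sqrt{N+1}}\quad\text{in probability}. \tag{35}$$

Gaussian concentration and another union bound show that $n^{-1/2}\max_i|\xi_i|$ and $n^{-1/2}\max_j|\zeta_j|$ tend to $1$ in probability. So, with probability tending to $1$, every row of $A_{N+1}$ has norm at most $1$. Conditioning on this event gives a distribution on admissible problems.

The error is non-negative. By (34) and (35), every deterministic method therefore has expected error at least

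$$\frac1{(1+2\sigma)\sqrt{N+1}}-o(1)$$

under this distribution. Averaging over the seed gives the same bound for randomised methods, and the worst case is at least the average. Letting $n\to\infty$ and then $\sigma\to0$ proves (26). □

## References

[1] S. Adly, J. J. Maulén, E. Vilches: *Penalty-based smoothing and accelerated inertial dynamics for convex supremum optimization*, arXiv:2601.15208 (2026).

[2] A. Beck, M. Teboulle: *Smoothing and first order methods: A unified framework*, SIAM J. Optimization 22/2 (2012) 557–580.

[3] C. G. Broyden: *A class of methods for solving nonlinear simultaneous equations*, Math. Comp. 19 (1965) 577–593.

[4] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford: *Optimal and adaptive Monteiro-Svaiter acceleration*, Adv. Neural Inf. Process. Systems 35 (2022).

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian: *Acceleration with a ball optimization oracle*, Adv. Neural Inf. Process. Systems 33 (2020).

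[6] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford: *Thinking inside the ball: Near-optimal minimization of the maximal loss*, Proc. Conference on Learning Theory (2021).

[7] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford: *A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions*, Proc. ACM-SIAM Symposium on Discrete Algorithms (2024).

[8] N. Cesa-Bianchi, Y. Mansour, G. Stoltz: *Improved second-order bounds for prediction with expert advice*, Machine Learning 66 (2007) 321–352.

[9] Y. Drori, M. Teboulle: *An optimal variant of Kelley's cutting-plane method*, Math. Programming 160 (2016) 321–351.

[10] R. Jiang, A. Mokhtari: *Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization*, Adv. Neural Inf. Process. Systems 36 (2023).

[11] I. Karmarkar, L. O'Carroll, A. Sidford: *Solving zero-sum games with fewer matrix-vector products*, Proc. IEEE Symposium on Foundations of Computer Science (2025).

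[12] I. Karmarkar, L. O'Carroll, A. Sidford: *Solving matrix games with near-optimal matvec complexity*, preprint (2026).

[13] G. Kornowski, O. Shamir: *The oracle complexity of simplex-based matrix games: Linear separability and Nash equilibria*, Proc. Conference on Learning Theory (2025).

[14] A. Nemirovski: *Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems*, SIAM J. Optimization 15/1 (2004) 229–251.

[15] A. S. Nemirovsky, D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York (1983).

[16] Yu. Nesterov: *Introductory Lectures on Convex Optimization*, Kluwer, Boston (2004).

[17] Yu. Nesterov: *Smooth minimization of non-smooth functions*, Math. Programming 103/1 (2005) 127–152.

[18] Y. Ouyang, Y. Xu: *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Math. Programming 185 (2021) 1–35.

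[19] J. O. Royset, E. Y. Pee: *Rate of convergence analysis of discretization and smoothing algorithms for semiinfinite minimax problems*, J. Optimization Theory Appl. 155/3 (2012) 855–882.

[20] T. Samakhoana, B. Grimmer: *An elementary proof of the near optimality of LogSumExp smoothing*, arXiv:2512.10825 (2025).

[21] M. Simchowitz, A. El Alaoui, B. Recht: *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. ACM Symposium on Theory of Computing (2018).

[22] J. Steinhardt, P. Liang: *Adaptivity and optimism: An improved exponentiated gradient algorithm*, Proc. International Conference on Machine Learning (2014).

[23] K. Yin, K. Zhang: *A tight smooth approximation of the maximum function and its applications*, J. Convex Analysis 29/4 (2022) 1193–1224.

[24] K. Zhang: *Compensated convexity and its applications*, Ann. Inst. H. Poincaré (C), Non Linear Analysis 25/4 (2008) 743–771.
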